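# Consistent Selection of Regression Models: A Short Proof by Recursive Residuals

Claude

*Autonomous unpublished manuscript*

*Mielniczuk and Teisseyre (2012) showed that a generalized information criterion, minimized over all subsets of a growing list of random regressors, identifies the true model with probability tending to one. We give a short, self-contained proof of this theorem. Observations are added one at a time to show that each true regressor stays far from the span of the others. The tools are Pythagoras' theorem, Markov's inequality and the law of large numbers, and no bound on the eigenvalues of the sample Gram matrix is needed. The proof works under weaker assumptions than the original ones and also gives consistency of selection with initial ordering of variables.*

**Keywords** Consistency; Generalized information criterion; Leverage; Random design; Recursive residuals.

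**Mathematics Subject Classification** 62J05; 62F12.

## 1. Introduction

Let the data follow the linear model

$$\mathbf Y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon, \tag{1}$$

where the $n\times M_n$ matrix $\mathbf X$ has i.i.d. rows $\mathbf X_1',\ldots,\mathbf X_n'$, and $\boldsymbol\varepsilon\sim N(0,\sigma^2\mathbf I)$ is independent of $\mathbf X$, with $\sigma^2>0$ unknown. The task is to recover $\Gamma=\{i:\beta_i\ne0\}$. For a subset $J$ of $F=\{1,\ldots,M_n\}$, let $RSS(J)$ be the residual sum of squares after regressing $\mathbf Y$ on the columns indexed by $J$. Mielniczuk and Teisseyre (2012) studied the criterion

$$\widetilde{GIC}(J)=n\log\frac{RSS(J)}{n-c_{n,|J|}}+|J|\,a_n,\qquad 0\le c_{n,j}\le M_n. \tag{2}$$

For $c_{n,j}=0$, the choice $a_n=2$ gives Akaike's rule and $a_n=\log n$ gives that of Schwarz (1978). Consistency of such rules for a fixed number of regressors, when $a_n\to\infty$ and $a_n/n\to0$, goes back to Nishii (1984). The main result of Mielniczuk and Teisseyre, their Theorem 2.1, allows the number of random regressors to grow.

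The difficulty is to show that a true regressor cannot be imitated, on the sample, by a combination of the other $M_n-1$. The original proof handles models containing $\Gamma$ by chi-square bounds. For the other models it appeals to an estimate for $t$-statistics from a proof of Zheng and Loh (1997), obtained under high moment assumptions. Today one could appeal instead to a lower bound on the smallest eigenvalue of $\mathbf X'\mathbf X$. Such bounds have been proved by a moving barrier for the resolvent (Srivastava and Vershynin, 2013; Yaskov, 2014), by empirical process inequalities (Koltchinskii and Mendelson, 2015) and by the PAC-Bayesian method (Oliveira, 2016). They control all directions at once, which is more than model selection requires.

The aim of this article is to prove the theorem without any of these results. We regress one column of $\mathbf X$ on the others and add the observations one by one. Each observation raises the residual sum of squares by its squared prediction error times one minus its leverage. The prediction error is not small, because the new row is independent of the earlier ones. The leverage at step $k$ has mean at most $M_n/k$, by symmetry. Hence the sum grows linearly. After that, a single comparison of the selected model with the true one finishes the proof.

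The ingredients have known sources. The updating identity is the one behind recursive residuals (Plackett, 1950; Brown et al., 1975). The computation of mean leverage by exchangeability appears, for example, in Mourtada (2022). The closest earlier argument is that of Yaskov (2014), following Srivastava and Vershynin (2013). It also adds rows one at a time and uses truncated second moments and martingale differences, but it must construct a barrier below the spectrum and maintain it at each step. Here an exact scalar identity does that work. Measuring each model against the full one is taken from Mielniczuk and Teisseyre, and the final comparison is the usual basic inequality of penalized least squares (see van de Geer, 2000). Our contribution is the combination, and every step of it is proved below.

Section 2 contains the assumptions and results. The proofs are in the Appendix.

## 2. Preliminaries and Results

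We keep the framework of Mielniczuk and Teisseyre (2012). The sequence $M_n$ is nondecreasing, and the joint law of the regressors already on the list does not change when the list grows. The nonempty set $\Gamma$ and the coefficients $\beta_i$, $i\in\Gamma$, do not depend on $n$. Put $j_0=|\Gamma|$ and $j_{\max}=\max\Gamma$. The matrix $\boldsymbol\Sigma_n=\mathbf E\,\mathbf X_1\mathbf X_1'$ is assumed finite wherever it appears. The conditions of the original theorem, with their original labels, are as follows.

- (A0) $\boldsymbol\Sigma_n$ is nonsingular for every $n$.
- (A1.1) $a_n/n\to0$.
- (A1.2) $a_n/M_n\to\infty$.
- (A1.3) $M_n\ge j_{\max}$ for all large $n$.
- (A1.5) All eigenvalues of all $\boldsymbol\Sigma_n$ exceed some $\kappa>0$.
- (A1.6) There is $\eta>0$ such that $M_n^{1+\eta}/n\to0$ and
$$\sup_n\sup_{\|\mathbf d\|=1}\mathbf E\,|\mathbf d'\boldsymbol\Sigma_n^{-1/2}\mathbf X_1|^{4\lceil2/\eta\rceil}<\infty .$$

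Conditions (A1.1) and (A1.2) give $M_n/n\to0$. From (A0), (A1.5) and (A1.6) we use only the following consequence.

- (B) There is $\gamma>0$ such that, for all large $n$, all $i\in\Gamma$ and all $\mathbf b\in\mathbb R^{M_n}$ with $b_i=1$,
$$\mathbf E\min\{(\mathbf X_1'\mathbf b)^2,1\}\ge\gamma .$$

In words, no true regressor is a limit in probability of linear combinations of the other regressors. This is a small-ball condition like that of Koltchinskii and Mendelson (2015), imposed only on vectors with a unit coefficient at a true regressor.

### 2.1. *All Subsets Search*

Let $\widehat\Gamma$ minimize (2) over all nonempty subsets of $F$, with ties broken in any way.

**Theorem 2.1.** *Assume* (A1.1)–(A1.3). *If* (A0), (A1.5) *and* (A1.6) *hold, or more generally if* (B) *holds, then* $P(\widehat\Gamma=\Gamma)\to1$.

Under the first set of conditions this is Theorem 2.1 of Mielniczuk and Teisseyre (2012). The lower bound for squared $t$-statistics quoted in their proof has order $n^{1/(1+\eta)}$, whereas (A1.1) admits larger penalties, such as $n/\log n$. Our bound (9) has order $n$ and so covers the whole range.

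Condition (B) allows $\mathbf X'\mathbf X$ to be singular, as happens when two spurious regressors coincide. It also requires no moments, as the next remark shows.

**Remark 2.1.** If the coordinates of $\mathbf X_1$ are independent and those indexed by $\Gamma$ are nonconstant, then (B) holds. Thus the fourth moment assumed in Remark 2.1 of Mielniczuk and Teisseyre (2012) can be dropped.

### 2.2. *Two-step Procedure*

Following Zheng and Loh (1997), order the variables as $i_1,\ldots,i_{M_n}$ by decreasing values of

$$\Delta_i=RSS(F\setminus\{i\})-RSS(F),$$

and then minimize (2) over the $M_n$ sets $\{i_1,\ldots,i_j\}$. When $\mathbf X'\mathbf X$ is invertible, the $t$-statistics of the full model satisfy $T_i^2=(n-M_n)\Delta_i/RSS(F)$, so this is the ordering by $|T_i|$. The next result contains Theorem 2.3 of Mielniczuk and Teisseyre (2012).

**Theorem 2.2.** *Under the assumptions of Theorem* 2.1, *with probability tending to one the elements of* $\Gamma$ *precede all other indices and the two-step procedure selects* $\Gamma$.

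### 2.3. *The Case of Deterministic Covariates*

The same argument gives Theorem 2.4 of that article.

**Theorem 2.3.** *Let* $\mathbf X$ *be nonrandom, with all eigenvalues of* $n^{-1}\mathbf X'\mathbf X$ *exceeding a constant* $\tilde\kappa>0$. *Then* (A1.1)–(A1.3) *imply* $P(\widehat\Gamma=\Gamma)\to1$.

We do not revisit their separate results on estimating $j_{\max}$ in regression and autoregression.

## Appendix

Throughout, $n$ is so large that $\Gamma\subseteq F$, $M_n<n$ and $a_n>0$. For $i\in\Gamma$, let

$$D_i=\min_{\mathbf b:\,b_i=1}\|\mathbf X\mathbf b\|^2$$

be the squared distance from the $i$th column of $\mathbf X$ to the span of the other columns.

### *A.1 Proof of Theorem* 2.1

We need one fact about the design.

**Lemma A.1.** *Under* (B), *for* $i\in\Gamma$ *and all large* $n$,

$$P(D_i<\gamma n/2)\le\frac6\gamma\sqrt{\frac{M_n}{n}} .$$

*Proof.* Fix $n$ and $i$. For $0\le k\le n$, put

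$$S_k=\min_{\mathbf b:\,b_i=1}\sum_{l\le k}(\mathbf X_l'\mathbf b)^2,$$

so that $S_0=0$ and $S_n=D_i$. Let $\mathbf b^{(k)}$ be the minimizer of least norm, which is a measurable function of the first $k$ rows. For $k\ge1$, let $u_k=\mathbf X_k'\mathbf b^{(k-1)}$ be the prediction error. Cut the columns of $\mathbf X$ to their first $k$ entries, and let $\mathbf H_k$ be the orthogonal projection of $\mathbb R^k$ onto the span of the cut columns other than the $i$th. Its last diagonal entry is the leverage $h_k\in[0,1]$.

Consider the vector $\mathbf v=(\mathbf X_l'\mathbf b^{(k-1)})_{l\le k}$, for which $\|\mathbf v\|^2=S_{k-1}+u_k^2$. Let $\mathbf e_k=(0,\ldots,0,1)'\in\mathbb R^k$. The normal equations for $\mathbf b^{(k-1)}$ say that $\mathbf H_k(\mathbf v-u_k\mathbf e_k)=0$, so $\|\mathbf H_k\mathbf v\|^2=h_ku_k^2$. Since $\mathbf v$ differs from the cut $i$th column by an element of the range of $\mathbf H_k$,

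$$S_k=\|\mathbf v\|^2-\|\mathbf H_k\mathbf v\|^2=S_{k-1}+(1-h_k)u_k^2. \tag{3}$$

Put $w_k=\min\{u_k^2,1\}$ and $m_k=\mathbf E(w_k\mid\mathbf X_1,\ldots,\mathbf X_{k-1})$. As $\mathbf X_k$ is independent of the earlier rows, (B) gives $m_k\ge\gamma$. Also $(1-h_k)u_k^2\ge(1-h_k)w_k\ge w_k-h_k$. Summing (3) therefore yields

$$\gamma n-D_i\le\Big|\sum_{k=1}^n(m_k-w_k)\Big|+\sum_{k=1}^nh_k. \tag{4}$$

The variables $m_k-w_k$ are martingale differences, hence orthogonal, and they are bounded by 1 in absolute value. So the first term on the right has mean at most $\sqrt n$.

Permuting the first $k$ rows permutes the diagonal entries of $\mathbf H_k$, so these $k$ entries have the same mean. Their sum is the rank of $\mathbf H_k$, which is at most $M_n$. Thus $\mathbf Eh_k\le\min\{1,M_n/k\}\le\sqrt{M_n/k}$, and the second term has mean at most $2\sqrt{M_nn}$.

The right side of (4) is thus nonnegative with mean at most $3\sqrt{M_nn}$, and Markov's inequality gives the claim. ∎

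The theorem now follows in three steps.

**Step 1: (A0), (A1.5) and (A1.6) imply (B).** The exponent in (A1.6) is at least 4, so the corresponding fourth moments are bounded by a constant $K$. Let $b_i=1$. Then $s^2=\mathbf b'\boldsymbol\Sigma_n\mathbf b\ge\kappa$. The variable $\xi=\mathbf X_1'\mathbf b/s$ has $\mathbf E\xi^2=1$, and the choice $\mathbf d=\boldsymbol\Sigma_n^{1/2}\mathbf b/s$ shows that $\mathbf E\xi^4\le K$. Put $\theta=\min\{\kappa,2/K\}$. Since $\min\{x,1\}\ge x-x^2/4$,

$$\mathbf E\min\{(\mathbf X_1'\mathbf b)^2,1\}\ge\mathbf E\min\{\theta\xi^2,1\}\ge\theta-\theta^2K/4\ge\theta/2 .$$

**Step 2: the selected model is small and fits well.** Let $\mathbf Q$ be the orthogonal projection onto the column space of $\mathbf X$, and put $R=RSS(F)=\|\boldsymbol\varepsilon\|^2-\|\mathbf Q\boldsymbol\varepsilon\|^2$. We have $\mathbf E\|\mathbf Q\boldsymbol\varepsilon\|^2=\sigma^2\,\mathbf E\operatorname{tr}\mathbf Q\le\sigma^2M_n$. By Markov's inequality and the law of large numbers,

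$$\|\mathbf Q\boldsymbol\varepsilon\|^2=O_P(M_n)=o_P(n),\qquad R/n\xrightarrow{P}\sigma^2 . \tag{5}$$

Since $0\le c_{n,j}\le M_n$ and $RSS(\Gamma)\le\|\boldsymbol\varepsilon\|^2$,

$$n\log\frac{RSS(\widehat\Gamma)}n+|\widehat\Gamma|a_n\le\widetilde{GIC}(\widehat\Gamma)\le\widetilde{GIC}(\Gamma)\le n\log\frac{R+\|\mathbf Q\boldsymbol\varepsilon\|^2}{n-M_n}+j_0a_n .$$

Subtract $n\log(R/n)$ and use $\log(1+x)\le x$. By (5) and (A1.2),

$$n\log\frac{RSS(\widehat\Gamma)}R+|\widehat\Gamma|a_n\le j_0a_n+\frac{n\|\mathbf Q\boldsymbol\varepsilon\|^2}R+\frac{nM_n}{n-M_n}=(j_0+o_P(1))\,a_n. \tag{6}$$

Both terms on the left are nonnegative, so each is bounded by the right side. As $|\widehat\Gamma|$ is an integer, $a_n=o(n)$ and $R=O_P(n)$, this gives

$$P(|\widehat\Gamma|\le j_0)\to1,\qquad RSS(\widehat\Gamma)-R=o_P(n). \tag{7}$$

**Step 3: a model that fits well contains $\Gamma$.** Suppose that $J\subseteq F$ omits some $i\in\Gamma$. Let $\widehat{\boldsymbol\beta}_J$ be a least squares estimator in model $J$, extended by zeros. The $i$th coordinate of $\boldsymbol\beta-\widehat{\boldsymbol\beta}_J$ equals $\beta_i$. By Pythagoras' theorem and the triangle inequality,

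$$\sqrt{RSS(J)-R}=\|\mathbf X(\boldsymbol\beta-\widehat{\boldsymbol\beta}_J)+\mathbf Q\boldsymbol\varepsilon\|\ge|\beta_i|\sqrt{D_i}-\|\mathbf Q\boldsymbol\varepsilon\| . \tag{8}$$

The right side depends on $J$ only through $i$, which ranges over the fixed finite set $\Gamma$. With $\delta=\frac\gamma4\min_{i\in\Gamma}\beta_i^2>0$, Lemma A.1 and (5) therefore give

$$P\big(RSS(J)-R\ge\delta n\ \text{ for all }J\not\supseteq\Gamma\big)\to1. \tag{9}$$

By (7) and (9), with probability tending to one $\widehat\Gamma$ contains $\Gamma$ and has at most $|\Gamma|$ elements. On that event $\widehat\Gamma=\Gamma$. ∎

### *A.2 Proofs of the Remaining Statements*

*Proof of Remark* 2.1. Let $i\in\Gamma$ and $b_i=1$. Write $\mathbf X_1'\mathbf b=U+W$, where $U$ is the $i$th coordinate of $\mathbf X_1$ and $W$ is independent of $U$. Let $U^*$ be a copy of $U$ independent of $(U,W)$. The function $g(x)=\min\{x^2,1\}$ satisfies $g(x-y)\le2g(x)+2g(y)$. Taking $x=U+W$ and $y=U^*+W$, which have the same law, we obtain

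$$\mathbf Eg(\mathbf X_1'\mathbf b)\ge\tfrac14\mathbf Eg(U-U^*)>0 .$$

This bound depends on neither $\mathbf b$ nor $n$. Its minimum over $i\in\Gamma$ serves as $\gamma$. ∎

*Proof of Theorem* 2.2. For every $i\notin\Gamma$ we have $RSS(F\setminus\{i\})\le\|\boldsymbol\varepsilon\|^2$, so all these $\Delta_i$ are bounded by $\|\mathbf Q\boldsymbol\varepsilon\|^2=o_P(n)$. By (9), $P(\min_{i\in\Gamma}\Delta_i\ge\delta n)\to1$. Hence, with probability tending to one, the elements of $\Gamma$ come first, and $\Gamma$ is among the sets searched.

Now apply Theorem 2.1 with ties broken against $\Gamma$. It shows that, with probability tending to one, $\Gamma$ is the unique minimizer of (2) over all nonempty subsets. When both events occur, the procedure selects $\Gamma$. ∎

*Proof of Theorem* 2.3. Since $b_i=1$ implies $\|\mathbf b\|\ge1$, we have $D_i\ge\tilde\kappa n$. Steps 2 and 3 apply with this bound in place of Lemma A.1 and with $\gamma=2\tilde\kappa$. ∎

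## References

Brown, R. L., Durbin, J., Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time (with discussion). *J. Roy. Statist. Soc. B* 37:149–192.

Koltchinskii, V., Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* 2015(23):12991–13008.

Mielniczuk, J., Teisseyre, P. (2012). Selection of regression and autoregression models with initial ordering of variables. *Commun. Statist. Theor. Meth.* 41:4484–4502.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50:2157–2178.

Nishii, R. (1984). Asymptotic properties of criteria for selection of variables in multiple regression. *Ann. Statist.* 12:758–765.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theor. Relat. Fields* 166:1175–1194.

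Plackett, R. L. (1950). Some theorems in least squares. *Biometrika* 37:149–157.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.* 6:461–464.

Srivastava, N., Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41:3081–3111.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge: Cambridge University Press.

Yaskov, P. (2014). Lower bounds on the smallest eigenvalue of a sample covariance matrix. *Electron. Commun. Probab.* 19(83):1–10.

Zheng, X., Loh, W.-Y. (1997). A consistent variable selection criterion for linear models with high-dimensional covariates. *Statistica Sinica* 7:311–325.
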